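# Average-Cost Control Conditioned on Safety Is ∃ℝ-Complete, and Undecidable for Time-Varying Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that should keep a Markov chain inside a safe set can be scored by its average cost along the trajectories that never leave. This is the average cost under the twisted kernel of its policy, the performance criterion in the safety-focused coupled-control problem of Lin, Moothedath and Borkar. We determine how hard it is to optimize. Over stationary policies the problem is ∃ℝ-complete. Whether a time-varying policy beats every stationary one is undecidable. A policy that is greedy for its own twisted kernel always exists, but finding one is PPAD-hard. All three hardness results hold for fully observed models with two actions whose transition probabilities are arbitrarily close to uniform. We also find the order of the best accuracy attainable in polynomial time. If the exit probability per step is at most $\delta$ and the mixing time is at most $\tau$, ignoring the twist loses $O(\min\{1,\delta\tau\})$, and improving on this by more than a constant factor is NP-hard.

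**Index Terms.** Safe control, conditioned Markov chains, average cost, computational complexity, undecidability.

## I. Introduction

In many control systems failure can be delayed but not excluded. Two quantities then describe a policy: the exponential rate at which its survival probability decays, and the average cost it incurs given that it survives.

Lin, Moothedath and Borkar [1] assign these quantities to two controllers. In their Safety-focused Coupled-Control (SCC) problem, an emergency controller maximizes the worst-case survival exponent. A regular controller minimizes the average cost under the *twisted kernel*, which is the transition matrix of the chain conditioned to stay safe forever.

The twisted kernel is built from the principal eigenvector of the policy in use, so it changes when the policy does. The algorithm of [1] uses the eigenvectors of constant actions instead. This gives a fixed Markov decision process (MDP), and the convergence analysis in [1] concerns that MDP. It leaves open whether the policy-dependent problem can be solved, for example by a better Bellman equation or by tracking the correct eigenvector on a fast timescale.

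We show that no efficient general method exists, under standard complexity assumptions. Conditioning correlates the cost paid at one state with the risk accepted at another. This correlation can make it optimal to act identically in different states, although the controller can tell them apart. A fully observed problem then acquires the difficulty of a partially observed one.

**Contributions:**

- *Stationary policies.* The regular-control problem is complete for the existential theory of the reals, ∃ℝ.
- *Time-varying policies.* It is undecidable whether restricting to stationary policies loses anything. The time-varying optimum can be approximated when the kernel is positive. For general kernels no algorithm distinguishes the value $0$ from values near $1$.
- *Rest points of two-timescale learning.* A scheme that tracks the correct eigenvector has rest points, but computing one is PPAD-hard.
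- *The limit of efficient methods.* Ordinary average-cost control with the fatal transitions discarded has, up to a constant factor, the best worst-case error of any polynomial-time method unless P = NP.

## II. Background and Related Work

### A. Background: Four Hard Problems

The class ∃ℝ consists of the problems reducible in polynomial time to solving systems of polynomial equations and inequalities over the reals. It lies between NP and PSPACE. PPAD is the class of search problems for which computing an approximate Nash equilibrium is complete. We use four published results.

**(F1)** Deciding whether an explicitly given rational polynomial of degree at most four takes a negative value on $[-1,1]^n$ is ∃ℝ-complete [2, Prop. 2.12].

**(F2)** Given a rational probabilistic automaton on two letters and a rational $\lambda\in(0,1)$, it is undecidable whether some word $v$ has acceptance probability $\mathrm{acc}(v)>\lambda$ [3], [4].

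**(F3)** For some constant $\varepsilon_0>0$ the following problem is PPAD-hard [5]. The input consists of functions $L_i(x)=\sum_{j=0}^nM_{ij}x_j$, $1\le i\le n$, where $x_0=1$ and $\sum_j|M_{ij}|\le1$. The task is to find $x\in[-1,1]^n$ with $x_i=-1$ whenever $L_i(x)>\varepsilon_0$, and $x_i=1$ whenever $L_i(x)<-\varepsilon_0$. This is the well-supported equilibrium problem for two-action polymatrix games.

**(F4)** Approximating Max-Cut within any factor smaller than $17/16$ is NP-hard [6].

### B. Related Work

The long-run behavior of a finite chain conditioned on survival goes back to Darroch and Seneta [7]. Lions' conditional control problem [8], [9] conditions the cost at time $t$ on survival up to $t$ only, which is a different criterion. Nutz and Zhang [10] treat conditional optimal stopping as a time-inconsistent problem and study its equilibria. Our self-consistent policies are an average-cost counterpart of those.

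The closest complexity results concern total reward conditioned on reaching a goal, optimized over history-dependent policies. For nonnegative rewards this problem is PSPACE-hard and decidable [11]. For signed rewards it is as hard as the Positivity problem for linear recurrences [12], which does not establish undecidability. Finite-horizon mean-variance optimization is NP-hard [13].

Undecidability is known for MDPs whose state is hidden [14], including ergodic ones [15]. ∃ℝ-completeness is known for Markov chains whose states share parameters [16]. In those models the ties between states are part of the input. Here each state chooses its action freely, and the objective has to create the ties.

We borrow three devices. Turakainen [17] embedded signed matrices in nearly uniform stochastic ones. Blondel and Tsitsiklis [18] amplified an automaton by restarting it. Paths that compete for a vertex appear in the disjoint-paths reduction of Fortune, Hopcroft and Wyllie [19].

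## III. Problem Formulation

In [1] the emergency policy solves a max-min problem that does not involve the running cost. We fix it and absorb it into the kernel. Our lower bounds therefore apply to SCC already when there is a single emergency action.

A *model* consists of:

- a safe set $\mathcal X_0$ of $N$ states and a finite action set;
- substochastic matrices $P_u=[p(j|i,u)]$ on $\mathcal X_0$;
- costs $w(i,u)\in[0,1]$ and an initial law.

All data are rational. We write $d(i,u)=\sum_jp(j|i,u)$ for the one-step survival probability and $H$ for the exit time from $\mathcal X_0$.

A decision rule $\phi(u|i)$ has transition matrix $P_\phi$. A *Markov policy* is a sequence $\pi=(\phi_0,\phi_1,\dots)$ of decision rules, and it is *stationary* if the sequence is constant. Under these policies the conditioned process is again a Markov chain. Its cost is

$$J_n(\pi)=\frac1n\,\mathbb E^\pi\Big[\sum_{t=0}^{n-1}w(X_t,U_t)\ \Big|\ H>n\Big].$$

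Multiplying all $P_u$ by one positive constant does not change $J_n$. We may therefore specify a model by arbitrary nonnegative *weights*. Unless stated otherwise, we keep the hypotheses of [1].

**Assumption III.1.** Every $d(i,u)$ is positive, and every $P_\phi$ is irreducible and aperiodic.

Let $mP_\phi=\Lambda m$ and $P_\phi e=\Lambda e$ with $m,e>0$. The twisted kernel and the conditioned action law are

$$\widehat P_\phi(i,j)=\frac{P_\phi(i,j)e(j)}{\Lambda e(i)},\qquad \widehat\phi(u|i)=\frac{\phi(u|i)(P_ue)(i)}{\Lambda e(i)}.$$

The invariant law of $\widehat P_\phi$ is proportional to $m(i)e(i)$, and the Perron–Frobenius theorem gives

$$\beta(\phi):=\lim_{n\to\infty}J_n(\phi)=\sum_{i,u}\frac{m(i)e(i)}{\langle m,e\rangle}\,\widehat\phi(u|i)\,w(i,u).\tag{1}$$

The two optimal values are

$$\beta_S=\min_{\phi}\beta(\phi),\qquad \beta_M=\inf_{\pi\text{ Markov}}\ \limsup_{n\to\infty}J_n(\pi).$$

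A two-timescale method suggests a third solution concept. Freeze the eigenvector $e$ of $\phi$ and consider the ordinary MDP with kernel

$$\widehat p_\phi(j|i,u)=p(j|i,u)e(j)/(P_ue)(i).\tag{2}$$

Let $Q_\phi$ be its optimal average-cost Q-function, which is unique up to an additive constant. We call $\phi$ *$\varepsilon$-self-consistent* if $\phi(u|i)>0$ implies $Q_\phi(i,u)\le\min_{u'}Q_\phi(i,u')+\varepsilon$. For $\varepsilon=0$ these are the rest points of a scheme that estimates the current eigenvector, learns the Q-function of (2), and acts greedily.

**Definition III.2.** A model is *$\delta$-uniform* if it has two actions, its costs depend only on the state and lie in $\{0,\frac12,1\}$, and

$$(1-\delta)/N\le p(j|i,u)\le1/N\quad\text{for all }i,j,u.$$

Such a model satisfies Assumption III.1. For small $\delta$ it is nearly safe, and its next state is nearly uniform whatever the controller does.

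## IV. Main Results: The Complexity of Regular Control

Fix a rational $\delta\in(0,1)$. We state the theorems and sketch the arguments here. Full proofs are in the Appendix.

### A. Stationary Policies

**Theorem IV.1.** Deciding whether $\beta_S<\frac12$ is ∃ℝ-complete. It remains so for $\delta$-uniform models.

The proof shows more. Every set $\{x\in[-1,1]^n:R(x)<0\}$, with $R$ as in (F1), is a linear image of the set $\{\phi:\beta(\phi)<\frac12\}$ of some model. In particular, optimal policies may have to randomize at arbitrarily many states.

### B. Time-Varying Policies

**Theorem IV.2.**

(a) It is undecidable whether $\beta_M<\beta_S$, even for $\delta$-uniform models with $\beta_S=\frac12$.

(b) If all $p(j|i,u)$ are positive, $\beta_M$ can be computed to any prescribed accuracy.

(c) Drop Assumption III.1, and require only that survival to each finite time has positive probability under every policy. For each fixed $\varepsilon\in(0,1)$, no algorithm distinguishes $\beta_M=0$ from $\beta_M\ge1-\varepsilon$.

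### C. Self-Consistent Policies

**Theorem IV.3.** Every model has a $0$-self-consistent policy. For a constant $c_\delta>0$, finding a $c_\delta N^{-3}$-self-consistent policy of a $\delta$-uniform model is PPAD-hard.

### D. Accuracy Attainable in Polynomial Time

Let $p^\star(j|i,u)=p(j|i,u)/d(i,u)$. A model has *type $(\delta,\tau)$* if all $d(i,u)\ge1-\delta$ and, for every $\phi$, any two rows of $(P^\star_\phi)^\tau$ are within total variation distance $\frac12$.

**Theorem IV.4.** There are absolute constants $c_0,\tau_0>0$ such that the following hold.

(a) In a model of type $(\delta,\tau)$, every stationary policy $\phi$ that is average-cost optimal for the ordinary MDP $(p^\star,w)$ satisfies $\beta(\phi)\le\beta_S+24\delta\tau$.

(b) For each integer $\tau\ge\tau_0$, approximating $\beta_S$ within $c_0\min\{1,\delta\tau\}$ on models of type $(\delta,\tau)$ is NP-hard. So is finding a policy that is optimal to within this error.

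(c) With no restriction on the type, distinguishing $\beta_S\le\varepsilon$ from $\beta_S\ge1-\varepsilon$ is NP-hard for each fixed $\varepsilon\in(0,\frac12)$.

The policy in (a) can be found by linear programming [20]. Surviving transitions are samples from $p^\star$, so relative Q-learning [21] also applies to it, with no eigenvector estimate.

**Remark IV.5.** The difficulty requires policies to differ in safety. Suppose all stationary policies have the same $\Lambda$, and let $e$ be the eigenvector of one of them. If $(P_ue)(i)\ne\Lambda e(i)$, switching to $u$ at $i$ would change the Perron root. Hence all policies share $e$, and the single MDP (2) solves the problem exactly. Theorems IV.1–IV.3 show that an arbitrarily small spread in safety removes this structure.

**Proof Sketch:** Formula (1) multiplies a left eigenvector, which records the past, by a right eigenvector, which records the future. Lemma A.1 uses groups of four auxiliary states to make $\beta-\frac12$ proportional to any prescribed bilinear form in these two vectors, without changing the equations they satisfy.

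For Theorem IV.1, we build a nonnegative form that vanishes exactly when chosen groups of states use the same randomized action. With these ties in place, the left eigenvector evaluates a polynomial. For Theorem IV.2(a), a similar form makes all states repeat the action taken at one leading state two steps earlier. The chain then runs an automaton on the leader's word. For Theorem IV.3, the same auxiliary states turn the Q-values into the payoffs of a polymatrix game.

The large gaps in Theorems IV.2(c) and IV.4(c) use a second mechanism. A Markov policy cannot separate a cheap trajectory from a much likelier expensive one after they meet, so it must keep them apart.

## V. A Worked Example

The following family shows the correlation between cost and risk directly. Take a graph without isolated vertices, orient its edges, and fix $\xi\in(0,1)$. The chain cycles through four layers.

1. From a hub it moves to a uniformly chosen edge $(j,k)$.
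2. There the controller picks $x_{jk}=\pm1$. The chain selects an endpoint fairly and enters a toll state labeled by that endpoint and a bit. The bit is $1$ with probability $\frac12+\frac14x_{jk}$ for endpoint $j$, and $\frac12-\frac14x_{jk}$ for endpoint $k$.
3. The toll state costs its bit and leads to its vertex. All other states cost nothing.
4. At vertex $j$ the controller picks $y_j\in\{0,1\}$. The chain exits with probability $\xi y_j$ and otherwise returns to the hub.

To obtain aperiodicity, replace each $P_u$ by $(1-\kappa)I+\kappa P_u$ with $0<\kappa\le\frac12$. For a randomized policy let $x,y$ denote mean actions. Lemma E.1 gives

$$\beta(\phi)=\frac18-\frac{\xi}{32}\cdot\frac{\operatorname{avg}_{(j,k)}\,x_{jk}(y_j-y_k)}{1-\frac\xi2\operatorname{avg}_{(j,k)}(y_j+y_k)}.\tag{3}$$

The unconditioned mean toll is $\frac12$ under every policy. Conditioning rewards placing the likelier toll in front of the riskier vertex, which is possible only on edges whose endpoints act differently. If $\mathrm{mc}$ is the largest fraction of edges in a cut, then

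$$\mathrm{mc}\le\frac{32}{\xi}\Big(\frac18-\beta_S\Big)\le\frac{\mathrm{mc}}{1-\xi}.\tag{4}$$

## Appendix

### A. Proving That Conditioning Realizes Every Bilinear Form

In this subsection the actions are $y=\pm1$, and $\sigma,\sigma'$ denote signs. A *core* is a set $\mathcal C$ of $N_0$ states with rational matrices $B_+,B_-\in[-1,1]^{\mathcal C\times\mathcal C}$. We write $B_\phi(i,j)=\sum_y\phi(y|i)B_y(i,j)$. A *form* is an expression

$$\Phi(m,\phi;e)=\sum_{i,j\in\mathcal C}\sum_y f(i,y,j)\,m(i)\,\phi(y|i)\,e(j)$$

with rational coefficients $f$.

**Lemma A.1.** From a core, a form and a rational $0<\eta\le\frac1{20}$, one can build in polynomial time a $2\eta$-uniform model on $N=5N_0$ states, containing $\mathcal C$, with the following properties.

(i) For each Markov policy and horizon $n$ there are vectors on $\mathcal C$ with $m_0=e_n=\mathbf 1$ and

$$m_{t+1}=\mathbf 1+s_t\,m_tB_{\phi_t},\qquad e_t=\mathbf 1+s'_t\,B_{\phi_t}e_{t+1},\tag{5}$$

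such that, for $1\le t<n$,

$$\mathbb E[w(X_t)\mid H>n]=\tfrac12+\omega_t\,\Phi(m_{t-1},\phi_{t-1};e_{t+1}).\tag{6}$$

Here $\omega\le\omega_t\le2\omega$, where $\omega>0$ depends only on the model.

(ii) For each stationary $\phi$, the Perron vectors can be scaled so that, on $\mathcal C$,

$$m=\mathbf 1+s\,mB_\phi,\qquad e=\mathbf 1+s\,B_\phi e.\tag{7}$$

Moreover, $\beta(\phi)-\frac12$ is a positive multiple of $\Phi(m,\phi;e)$.

All entries of these vectors lie in $[1-\eta,1+\eta]$. The scalars $s_t,s'_t,s$ depend on the policy and lie in $[\eta/(2N),\,2\eta/N]$.

*Proof.* Rescale $\Phi$, if necessary, so that $|f|\le1$. For each $j\in\mathcal C$ add four *probe* states $(j,\sigma,\sigma')$. Extend $B_y$ by

$$B_y\big(i,(j,\sigma,\sigma')\big)=\sigma f(i,y,j)\quad(i\in\mathcal C),\qquad B_y\big((j,\sigma,\sigma'),j\big)=\sigma',$$

with all other new entries zero. Take the uniform initial law and set

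$$P_y=\frac{\mathbf 1\mathbf 1^\top+\eta B_y}{N(1+\eta)},\qquad w=\tfrac12\text{ on }\mathcal C,\qquad w(j,\sigma,\sigma')=\frac{1+\sigma\sigma'}2.$$

Define $m_t,e_t$ on all $N$ states by (5), using the extended matrices and

$$s_t=\eta/\langle m_t,\mathbf 1\rangle,\qquad s'_t=\eta/\langle e_{t+1},\mathbf 1\rangle.$$

The stated bounds follow from $|B_y|\le1$. The vector $m_{t+1}$ is proportional to $m_tP_{\phi_t}$, and $e_t$ is proportional to $P_{\phi_t}e_{t+1}$. Hence

$$\mathbb P(X_t=i\mid H>n)=m_t(i)e_t(i)/\langle m_t,e_t\rangle.$$

Put $F_j=\sum_{i,y}f(i,y,j)m_{t-1}(i)\phi_{t-1}(y|i)$. At a probe,

$$m_t(j,\sigma,\sigma')=1+s_{t-1}\sigma F_j,\qquad e_t(j,\sigma,\sigma')=1+s'_t\sigma'e_{t+1}(j).$$

The first expression does not involve $\sigma'$, so the probes cancel in the forward equation at core states. The second does not involve $\sigma$, so they also cancel in the backward equation. Thus (5) holds on $\mathcal C$ with the original matrices.

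Next,

$$\sum_{\sigma,\sigma'}\frac{\sigma\sigma'}2\,m_t(j,\sigma,\sigma')\,e_t(j,\sigma,\sigma')=2s_{t-1}s'_t\,F_j\,e_{t+1}(j).$$

This gives (6) with $\omega_t=2s_{t-1}s'_t/\langle m_t,e_t\rangle$. This factor varies by a ratio of at most $\big(\frac{1+\eta}{1-\eta}\big)^4\le2$.

For (ii), scale both Perron vectors to have sum $N(1+\eta)\Lambda$. Their eigenvalue equations become (7) with the common value $s=\eta/\langle e,\mathbf 1\rangle$. The same calculation then applies to (1). ∎

### B. Proving ∃ℝ-Completeness

*Proof of Theorem IV.1.* For membership, guess $\phi$, $\Lambda$ and positive vectors $m,e$, and check the eigenvalue equations and (1). A positive eigenvector of an irreducible nonnegative matrix is its Perron vector.

For hardness, take $R$ as in (F1). With $x_0=1$, and after rescaling, write

$$R(x)=\sum_\mu b_\mu\,x_{\mu_1}x_{\mu_2}x_{\mu_3}x_{\mu_4},\qquad\sum_\mu|b_\mu|\le1.$$

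**Step 1: the core.** Its states are $o,*,z,v_0,\dots,v_n$, together with *copies* $(\mu,k,\sigma)$ for $1\le k\le4$. The nonzero entries are

$$B_y(v_0,*)=1,\qquad B_y(v_i,*)=y\ \ (i\ge1),\qquad B_y(z,*)=\tfrac{1+y}2,$$

$$B_y\big(o,(\mu,1,\sigma)\big)=\sigma,\qquad B_y\big((\mu,k,\sigma),*\big)=y,$$

$$B_y\big((\mu,k,\sigma),(\mu,k+1,\sigma')\big)=y\sigma\sigma'\quad(k<4).$$

Take $\eta=\min\{\delta/2,1/20\}$, so that $s\le1/(50N_0)$.

Fix a stationary policy. Let $x_i$ be its mean action at $v_i$ for $i\ge1$, and let $\theta\in[0,1]$ be its probability of playing $+1$ at $z$. Suppressing $\mu$, let $y_{k\sigma}$ be its mean action at a copy, and define

$$\alpha_{k\sigma}=m_{k\sigma}y_{k\sigma},\qquad\gamma_{k\sigma}=(e_{k\sigma}-1)/s,$$

$$a_k=\alpha_{k+}-\alpha_{k-},\qquad c_k=\gamma_{k+}-\gamma_{k-},\qquad a_0=1,\quad c_5=0.$$

By (7), $m=1$ at $o$, $z$ and each $v_i$. Also $e(*)=1$, $e(v_i)=1+sx_i$ and $e(z)=1+s\theta$. At the copies,

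$$m_{k\sigma}=1+\sigma s\,a_{k-1},\qquad\gamma_{k\sigma}=y_{k\sigma}(1+\sigma s\,c_{k+1}).\tag{8}$$

Call a quantity *forward* if it is a fixed linear combination of the numbers $m(i)\phi(y|i)$. Call it *backward* if it is a fixed linear combination of the numbers $(e(j)-e(*))/s$. Then each $\alpha_{k\sigma}$ is forward, each $\gamma_{k\sigma}$ is backward, and $\theta,x_0,\dots,x_n$ are both.

If $\Psi$ is a sum of products of a forward and a backward quantity, then $s\Psi$ is a form. Lemma A.1 then gives a model in which $\beta(\phi)-\frac12$ has the sign of $\Psi$.

**Step 2: a penalty that ties the copies to the variables.** Set

$$\Gamma=\sum_{\mu,k,\sigma}m_{k\sigma}\,(y_{k\sigma}-x_{\mu_k})(\gamma_{k\sigma}-x_{\mu_k}).$$

We claim that $\Gamma$ is such a sum of products. Since $m_{k+}+m_{k-}=2$, its $(\mu,k)$ term equals

$$\sum_\sigma\alpha_{k\sigma}\gamma_{k\sigma}-x_{\mu_k}\sum_\sigma\alpha_{k\sigma}-x_{\mu_k}Z_k+2x_{\mu_k}^2,\qquad Z_k:=\sum_\sigma m_{k\sigma}\gamma_{k\sigma}.$$

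Only the term with $Z_k$ needs an argument. The two identities in (8) give two expressions for it:

$$Z_k=\sum_\sigma\alpha_{k\sigma}+s\,a_kc_{k+1}=\sum_\sigma\gamma_{k\sigma}+s\,a_{k-1}c_k.$$

Therefore $Z_4=\sum_\sigma\alpha_{4\sigma}$ and, for $k<4$,

$$Z_k=Z_{k+1}+\sum_\sigma\alpha_{k\sigma}-\sum_\sigma\gamma_{k+1,\sigma}.$$

So $Z_k$ is a forward quantity plus a backward quantity. Because $x_{\mu_k}$ is both forward and backward, the claim follows.

**Step 3: estimates.** Let $D=\max_{\mu,k,\sigma}|y_{k\sigma}-x_{\mu_k}|$. From (8), $|c_k|\le2D+2s|c_{k+1}|$. Thus $|c_k|\le4D$ and $|\gamma_{k\sigma}-y_{k\sigma}|\le4sD$. Since $\frac12\le m\le2$,

$$\Gamma\ge\tfrac12D^2-8N_0sD^2\ge\tfrac14D^2.$$

Similarly $|a_k-2s\,x_{\mu_k}a_{k-1}|\le2D$, which gives

$$\big|a^\mu_4-(2s)^4x_{\mu_1}x_{\mu_2}x_{\mu_3}x_{\mu_4}\big|\le4D.$$

**Step 4: the objective.** Choose

$$\Psi=\Gamma+16\theta^2+\theta\sum_\mu b_\mu a_4^\mu.$$

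By Step 3,

$$\Psi\ge(D/2-4\theta)^2+\theta(2s)^4R(x).$$

Hence $\beta(\phi)<\frac12$ implies $R(x)<0$.

Conversely, suppose $R(x)<0$, and give every copy the mean action of its variable. Then $D=0$ and $\Psi=16\theta^2+\theta(2s)^4R(x)$. Since $s\ge\eta/(2N)$, this is negative for small $\theta>0$. ∎

### C. Proving Undecidability

*Proof of Theorem IV.2(a).*

**Step 1: delimiting words.** Take an instance of (F2) on the alphabet $\{+,-\}$. The *code* of a word $v=v_1\cdots v_k$ is

$$(+\,+\,-)(v_1\,-)\cdots(v_k\,-)(+\,+).$$

Form the product of the automaton with the finite-state decoder of this code. This gives a state set $S$, a row vector $\iota$, matrices $A_\pm$ and a column vector $\zeta$, all with entries in $[-1,1]$. The *score* $\iota A_{b_1}\cdots A_{b_r}\zeta$ of a word $b$ is $\lambda-\mathrm{acc}(v)$ if $b$ is the code of $v$, and zero if $b$ is not a code. By (F2), it is undecidable whether some word has negative score.

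Extend $A_y$ affinely to $y\in[-1,1]$. Each entry is then $1$-Lipschitz in $y$.

**Step 2: the core.** Its states are $o,*,\dagger$ and the pairs $(q,\sigma)$ with $q\in S$. The nonzero entries are

$$B_y\big(o,(q,\sigma)\big)=\sigma\iota(q),\qquad B_y\big((q,\sigma),(q',\sigma')\big)=\sigma\sigma'A_y(q,q'),$$

$$B_y\big((q,\sigma),*\big)=y,\qquad B_y(\dagger,*)=1.$$

Take $\eta=\min\{\delta/2,\,1/20,\,1/(8|S|)\}$.

Fix a Markov policy and a horizon $n$. Let $x_t$ be the mean action at $o$ at time $t$, with $x_{-2}=x_{-1}=x_0$. Let $b_t$ be the sign of $x_{t-2}$, taken as $+1$ at zero. Let $y_t(q,\sigma)$ be the mean action at $(q,\sigma)$, and put

$$D_t=\sum_{q,\sigma}\big(1-x_{t-2}\,y_t(q,\sigma)\big).$$

For $x,y\in[-1,1]$ we have $|y-\operatorname{sign}x|\le2(1-xy)$. Hence

$$\sum_{q,\sigma}|y_t(q,\sigma)-b_t|\le2D_t.\tag{9}$$

**Step 3: the forward vector runs the automaton.** By (5), $m_t(o)=1$ and $m_t(q,\sigma)=1+\sigma a_t(q)$, where $a_0=0$ and

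$$a_{t+1}=s_t\Big[\iota+\sum_{q,\sigma}\sigma\,m_t(q,\sigma)A_{y_t(q,\sigma)}(q,\cdot)\Big].$$

Using the same scalars $s_t$, define $\bar a_0=0$ and $\bar a_{t+1}=s_t[\iota+2\bar a_tA_{b_t}]$. Then $\bar a_t\zeta$ is a combination, with positive coefficients, of the scores of the suffixes of $b_1\cdots b_{t-1}$.

Since $s_t|S|\le\eta$, inequality (9) gives

$$\|a_{t+1}-\bar a_{t+1}\|_1\le\tfrac12\|a_t-\bar a_t\|_1+D_t.$$

Summing over $t$,

$$\sum_{t<n}|a_t\zeta-\bar a_t\zeta|\le2\sum_{t<n}D_t.\tag{10}$$

**Step 4: the backward vector detects disagreement.** Define

$$\Pi_t=\sum_{q,\sigma}\Big[\big(e_t(\dagger)-e_t(*)\big)-x_{t-2}\big(e_t(q,\sigma)-e_t(*)\big)\Big].$$

Let $c_t(q)=e_t(q,+)-e_t(q,-)$, so $|c_t(q)|\le2\eta$. For $t<n$, equation (5) gives

$$\Pi_t=s'_t\Big[D_t-x_{t-2}\sum_q\big((A_{y_t(q,+)}-A_{y_t(q,-)})\,c_{t+1}\big)(q)\Big].$$

By (9), the last sum has absolute value at most $4\eta|S|D_t\le D_t/2$. Consequently

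$$\Pi_t\ge\frac{\eta}{4N}D_t,\qquad\text{and }\Pi_t=0\text{ if }D_t=0.\tag{11}$$

**Step 5: the objective.** Because $m_{t-2}(o)=e_t(*)=1$, the expression

$$\Phi_t=\Pi_t+\frac{\eta}{16N}\,a_{t-2}\zeta$$

is a fixed form evaluated at $(m_{t-2},\phi_{t-2};e_t)$. Apply Lemma A.1 to it.

Suppose that no contiguous subword of $b_1b_2\cdots$ has negative score. Then $\bar a_t\zeta\ge0$ for all $t$. By (6), (10) and (11),

$$n\big(J_n-\tfrac12\big)\ge\omega\frac{\eta}{4N}\sum_{t<n}D_t-2\omega\cdot\frac{\eta}{16N}\cdot2\sum_{t<n}D_t-O(1)=-O(1).\tag{12}$$

The $O(1)$ term accounts for the two ends of the horizon.

For a stationary policy the word $b$ is constant and contains no code, so (12) gives $\beta(\phi)\ge\frac12$. The policy that always plays $+1$ has $\Phi_t=0$. Thus $\beta_S=\frac12$. If no word has negative score, (12) applies to every Markov policy and $\beta_M=\frac12$.

Now suppose $\mathrm{acc}(v)>\lambda$. Let $o$ play the block $(+\,+\,-)(v_1\,-)\cdots(v_k\,-)$ periodically, and let every $(q,\sigma)$ play $x_{t-2}$ at time $t$. Then $\Pi_t=0$ and $a_t=\bar a_t$.

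Apart from the initial padding, $++$ occurs only at the start of a block. The only code that occurs as a subword is therefore the code of $v$. So $a_t\zeta\le0$ for all $t$. Once per period, $a_t\zeta$ is at most a fixed negative number, because $s_t\ge\eta/(2N)$. By (6), $\limsup_nJ_n<\frac12$. ∎

For the remaining parts, note that on a finite horizon a randomized Markov policy is a mixture of deterministic ones: draw an action in advance for each time and state.

*Proof of Theorem IV.2(b).* Let $\underline p$ be the smallest transition probability, and put $\Delta=2\log(1/\underline p)$ and $\varrho=\tanh(\Delta/4)$. By Birkhoff's theorem [22], multiplication by any $P_\phi$, on either side, has an image of diameter at most $\Delta$ in Hilbert's projective metric. It also contracts that metric by the factor $\varrho$.

The conditional law of $(X_t,U_t)$ is proportional to $m_t(i)\phi_t(u|i)(P_ue_{t+1})(i)$, where $m_t$ and $e_t$ are the forward and backward products. Cut the horizon down to a window $[t_0,t_0+k]$ and restart from the initial law. For $t_0<t<t_0+k-1$, this moves $m_t$ by at most $\Delta\varrho^{t-t_0-1}$ and $e_{t+1}$ by at most $\Delta\varrho^{t_0+k-t-2}$.

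Total variation is bounded by Hilbert distance. The total cost of the window therefore changes by at most $C=2+2\Delta/(1-\varrho)$. Splitting an arbitrary policy into windows gives a lower bound on $\beta_M$, and repeating an optimal $k$-step policy gives an upper bound. Together,

$$\big|\beta_M-\min_\pi J_k(\pi)\big|\le C/k.$$

The minimum is attained at one of finitely many deterministic policies, so it is computable. ∎

*Proof of Theorem IV.2(c).* Take an instance of (F2) with states $S$, stochastic matrices $A_\pm$ and initial law $\iota$. Add states $g,h$ and letters $\#,\mathsf r$, with the following weights.

- The letter $\#$ sends each accepting state to $q\in S$ with weight $\iota(q)/\lambda$.
- The letter $\mathsf r$ sends each state of $S$ to $h$ with weight $1$, and sends $g$ to $q\in S$ with weight $\iota(q)$.
- Every letter except $\mathsf r$ keeps $h$ in place with weight $1$.

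All other new weights are zero. Write $A_a$ for the resulting matrix of the letter $a$.

The model has states $S\cup\{g,h,z\}$ at even times. At odd times it has states $g',z'$ and *gates* $(q,a)$, where $q\in S\cup\{g,h\}$ and $a$ is a letter. Its transitions are as follows.

- The loops $g\to g'\to g$ and $z\to z'\to z$ have weight $1$ under every action.
- At $q\in S\cup\{g,h\}$, action $a$ sends weight $1$ to the gate $(q,a)$.
- At $z$, action $a$ sends weight $1$ to every gate $(q,a')$ with $a'\ne a$.
- At a gate $(q,a)$ the controller may *open* it, sending weight $A_a(q,q')$ to each $q'$, or *close* it, sending nothing.

The cost is $0$ at $g,g'$ and $1$ elsewhere. The initial weights are $1$ at $g$ and $K=\lceil5/\varepsilon\rceil$ at $z$. The loop at $z$ makes survival possible under every policy. Paths from $z$ pay $1$ at every step.

*Suppose $\mathrm{acc}(v)\le\lambda$ for all $v$.* Fix a horizon and a deterministic Markov policy. Call a path from $g$ *obedient* if each gate it enters carries the letter just played at $z$.

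After each $\#$ or $\mathsf r$, the obedient weight on $S$ is dominated by $\iota$, by induction. Hence at even times the obedient weight is at most $1$ on each of $\{g\}$, $S$ and $\{h\}$. Its total is at most $4$ at all times.

Every other path from $g$ has a first wrong gate. For a given gate and time, the obedient prefixes leading to it have total weight at most $1$. A path of weight $K$ reaches the same gate at the same time directly from the loop at $z$. The policy is Markov, so the continuations have identical weights.

Let $W_g,W_z$ be the total surviving weights from $g$ and $z$. We have shown $W_g\le4+W_z/K$. Since $W_z\ge K$, it follows that $W_g\le5W_z/K$. This inequality is linear, so it passes to mixtures. Thus $J_n(\pi)\ge1-\varepsilon$ for every $n$ and every Markov policy.

*Suppose $\mathrm{acc}(v)>\lambda$.* Let all even-time states play the word $\mathsf r(v\#)^k$ periodically, and open exactly the gates that carry the current letter. Then $W_z\le KN$. After the second $\mathsf r$, the state $h$ or one of its gates always carries weight $(\mathrm{acc}(v)/\lambda)^k$.

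A surviving path from $g$ spends a bounded time outside $\{g,g'\}$, because each $\mathsf r$ empties $h$ and moves the previous contents of $S$ there. Hence

$$\limsup_nJ_n\le KN\,(\lambda/\mathrm{acc}(v))^k.$$

Letting $k\to\infty$ gives $\beta_M=0$. ∎

### D. Proving Existence and Hardness of Self-Consistent Policies

*Proof of Theorem IV.3.* The kernel (2) is continuous in $\phi$ and has the same support as $p$. It is therefore irreducible under every stationary policy. Its optimality equation has a unique normalized solution [20], and these solutions are uniformly bounded because hitting times are. So $Q_\phi$ is continuous in $\phi$. Kakutani's theorem, applied to the correspondence that sends $\phi$ to the decision rules greedy for $Q_\phi$, gives existence.

For hardness, take an instance of (F3). Use the core $\{*,v_0,\dots,v_n\}$ with $B_y(v_0,*)=1$ and $B_y(v_i,*)=y$ for $i\ge1$. The nonzero coefficients of the form are

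$$f(v_i,y,v_j)=yM_{ij},\qquad f(v_i,y,*)=-y\sum_jM_{ij}\qquad(i\ge1).$$

Build the model of Lemma A.1 with $\eta=\min\{\delta/2,1/20,\varepsilon_0/4\}$. If $\phi$ has mean actions $x_i$, then $e(*)=1$ and $e(v_i)=1+sx_i$.

Let $g$ be the optimal average cost for the kernel (2), and put $h=\frac12-g$. Let $V=\min_yQ_\phi(\cdot,y)$, normalized by $\langle e,V\rangle=0$. The optimality equation becomes

$$Q_\phi(i,y)=w(i)-g+r(i,y)\,T(i,y),\qquad T(i,y)=\sum_jB_y(i,j)e(j)V(j),$$

where

$$r(i,y)=\frac{s}{1+s(B_ye)(i)}\in[s/2,\,2s].$$

At a probe this reads

$$(eV)(j,\sigma,\sigma')=\big(1+s\sigma'e(j)\big)\big(h+\tfrac12\sigma\sigma'\big)+s\sigma'e(j)V(j).$$

The sum of these four values is $4h$, and their sum weighted by $\sigma$ is $2s\,e(j)$. Also $V(*)=h$. Therefore

$$T(v_0,y)=h,\qquad T(v_i,y)=y\big(h+2s^2L_i(x)\big)\quad(i\ge1).$$

The normalization now gives

$$0=h\langle e,\mathbf 1\rangle+\sum_{i=0}^ne(v_i)\min_y r(v_i,y)T(v_i,y).$$

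Since $\langle e,\mathbf 1\rangle\ge4N_0$, we get $|h|\le s(|h|+2s^2)$. Hence $|h|\le4s^3\le\varepsilon_0s^2$.

If $L_i(x)>\varepsilon_0$, it follows that

$$Q_\phi(v_i,+1)-Q_\phi(v_i,-1)>\varepsilon_0s^3\ge\varepsilon_0\big(\eta/(2N)\big)^3.$$

The case $L_i(x)<-\varepsilon_0$ is symmetric. With $c_\delta=\varepsilon_0\eta^3/8$, the mean actions of any $c_\delta N^{-3}$-self-consistent policy solve (F3). ∎

### E. Proving the Approximation Bounds

*Proof of Theorem IV.4(a).* Let $\beta^0(\phi)$ be the ordinary average cost under $p^\star$, and put $\epsilon=\delta\tau$. It suffices to show $|\beta(\phi)-\beta^0(\phi)|\le12\epsilon$ for every $\phi$. We may assume $\epsilon\le\frac18$.

Write $G=(P^\star_\phi)^\tau$. Entrywise, $(1-\epsilon)G\le P_\phi^\tau\le G$, so $1-\epsilon\le\Lambda^\tau\le1$. Normalize $\max_ie(i)=1$. From $\Lambda^\tau e=P_\phi^\tau e$ we obtain

$$(1-\epsilon)\operatorname{osc}(e)\le\tfrac12\operatorname{osc}(e)+\epsilon,$$

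where $\operatorname{osc}$ is the maximum minus the minimum. Hence $e\ge1-3\epsilon$.

It follows that $\widehat P_\phi^{\,\tau}\ge(1-4\epsilon)G$ and $\widehat\phi\ge(1-4\epsilon)\phi$. The matrix $G$ contracts total variation by $\frac12$, so the invariant laws of $\widehat P_\phi$ and $P^\star_\phi$ are within distance $8\epsilon$. The action laws are within distance $4\epsilon$. Formula (1) gives the claim. ∎

**Lemma E.1.** Suppose the states form $L$ layers visited cyclically, layer $0$ is a single hub, costs depend only on the state, and every $P_\phi$ is irreducible. Replace each $P_u$ by $(1-\kappa)I+\kappa P_u$ with $0<\kappa<1$. The new model satisfies Assumption III.1, and

$$\beta(\phi)=\frac{\sum_\ell W_\phi(\ell)\,w(\ell)}{L\sum_\ell W_\phi(\ell)}.\tag{13}$$

Here $\ell$ ranges over the loops of length $L$ at the hub, $W_\phi(\ell)$ is the original weight of $\ell$, and $w(\ell)$ is its total cost.

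*Proof.* The replacement adds self-loops and preserves both Perron vectors. Normalize these to be $1$ at the hub, and let $\Lambda$ be the original Perron root. For $i$ in layer $k$, the number $\Lambda^km(i)$ is the weight of the $k$-step paths from the hub to $i$. Likewise, $\Lambda^{L-k}e(i)$ is the weight of the $(L-k)$-step paths from $i$ to the hub. So $\Lambda^Lm(i)e(i)$ is the weight of the loops through $i$, and (1) gives (13). ∎

*Proof of Theorem IV.4(b).* Use the model of Section V with $\xi\le\frac1{100}$. Its exit probabilities are at most $\kappa\xi$.

Under $p^\star$ it advances one layer with a probability in $[\kappa/2,\kappa]$ and otherwise stays in place. Put $k=\lceil4/\kappa\rceil$. From a state $l\le3$ layers before the hub, the chain is at the hub at time $k$ with probability at least

$$\binom kl(\kappa/2)^l(1-\kappa)^k.$$

This is bounded below by an absolute constant. Hence there is an absolute integer $C$ such that the mixing condition holds for every $\tau\ge C/\kappa$.

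For $\tau\ge\tau_0:=2C$, take $\kappa=C/\tau$ and $\xi=\min\{\frac1{100},\delta\tau/C\}$. The model then has type $(\delta,\tau)$.

Since $\mathrm{mc}\ge\frac12$, inequality (4) turns an estimate of $\beta_S$ with error $\xi/6400$ into an estimate of $\mathrm{mc}$ within a factor $1.04<17/16$. This is NP-hard by (F4). A nearly optimal policy also gives such an estimate, through (3). ∎

*Proof of Theorem IV.4(c).* Take a 3-SAT formula with $r$ clauses. Put $K=\lceil3/\varepsilon\rceil$, $T=K(2r+1)$ and $L=T+2r+1$. Three kinds of route leave the hub:

- a *free line* of $T$ states, entered with weight $1$, which leads to a clause state $C_1$;
- for each variable, a line of $T$ states, entered with weight $K$, which leads to a state for that variable;
- an uncontrolled loop of length $L$ and total weight $1/K$.

At $C_k$ the action selects a literal of clause $k$ and moves to a gate for that occurrence. A gate can be opened, leading with weight $1$ to $C_{k+1}$, or closed. The state $C_{r+1}$ is the hub.

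At a variable state the action chooses a truth value. It sends weight $1$ to every gate of the literal made false, along a delay line that respects the layers. States on the free line cost $0$, and all others cost $1$.

We first evaluate the right side of (13) for these weights.

If the formula is satisfiable, choose a satisfying assignment, select true literals, and open exactly the true gates. Only the uncontrolled loop and one loop through the free line remain. The ratio is at most $(2r+1)/L+1/K\le2/K$.

If the formula is unsatisfiable, fix a deterministic policy. The loops through the free line have total weight $0$ or $1$. In the second case, that loop passes through an open false gate. A loop of weight $K$ and cost $L$ joins it there and follows it to the hub. In either case the free line carries at most a fraction $1/K$ of the total weight.

This bound is linear in the weights. It extends to randomized policies because a loop makes at most one decision at each state. The ratio is therefore at least $1-1/K$.

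Finally, add a weight $\nu\in(0,1)$ to every transition between consecutive layers, which makes every policy irreducible. The numerator and denominator of (13) change by at most $\nu L^2(N(K+1))^L$, and the denominator is at least $L/K$. Some $\nu$ of polynomial bit length therefore changes the ratio by at most $1/K$. Rescale the weights and apply Lemma E.1. ∎
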